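# One-sided enrichment tests for stratified LD score regression that remain valid for arbitrarily small annotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stratified linkage disequilibrium score regression (LDSC) tests whether a set of variants, called an annotation, carries excess heritability. Its p-values rest on a block jackknife and a normal approximation, and they are unreliable for small annotations. We replace the normal approximation by a ratio of two one-dimensional integrals of block scores. This ratio is a valid p-value in finite samples whenever the scores have a known lower bound and each has nonpositive mean given the others.

We then analyze the full procedure, with estimated LD scores, an estimated baseline model and genome-wide dependence among the summary statistics. We assume Gaussian genotypes and errors, well-conditioned LD blocks of bounded size and a correct baseline model. With $p$ variants, the GWAS has size $O(p)$ and the reference panel has size much larger than $\sqrt p$. The effects are independent across blocks and uncorrelated within them. They either satisfy a genome-wide tail bound or are point-normal with a diverging number of causal variants.

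The test then holds its level asymptotically, uniformly over annotations that are not nearly collinear with the baseline, from one variant to a fixed fraction of the genome. For growing annotations and under a sixth moment bound, it has the same local power as the jackknife. For Gaussian effects it attains the optimal detection rate at every annotation size. In the same class of models, the jackknife can have type I error arbitrarily close to one, and no valid test detects depletion in an annotation of $o(\sqrt p)$ variants.

## 1. Introduction

A genome-wide association study (GWAS) typically finds that the heritability of a trait is spread over many variants. A standard way to interpret this signal is to ask whether it concentrates in a functional annotation, such as the regulatory elements active in one cell type. Stratified LDSC [4, 6, 7] addresses this question with summary data. It regresses squared association statistics on annotation-specific linkage disequilibrium (LD) scores, estimates a standard error by the block jackknife, and refers the resulting z-score to the normal distribution.

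The existing theory concerns genome-wide estimators. Jiang et al. [11] prove asymptotic normality under random effects, and Azriel, Davenport and Schwartzman [2] give conditions for consistency. Xue and Zhao [19] prove asymptotic normality under fixed effects, accounting for the reference panel and for the dependence that a shared phenotype creates among all summary statistics. They point out that their conditions become hard to meet for small annotations, and they call for new methods there. Tashman et al. [16] find by simulation that the jackknife loses control of type I error for small annotations, and they recommend a minimum annotation size. This excludes many of the fine-grained annotations that are of most biological interest.

A better variance estimate cannot solve the problem. The statistic of a small annotation has no normal limit, and its null distribution depends on the unknown distribution of the effects.

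In this paper we construct a test that needs no distributional approximation for that statistic. Under Conditions 1–3 below, one formula is valid for annotations of every size (Theorem 2). For large annotations it loses no local power relative to the jackknife, and for Gaussian effects its detection rate cannot be improved even with individual-level data (Theorem 3). Propositions 1 and 2 show that the jackknife lacks this validity and that the restriction to one-sided tests is necessary.

The main tool is a finite-sample result of independent interest (Theorem 1). It extends the Clopper–Pearson test [5] to arbitrary observations that are bounded below, and it agrees asymptotically with the z-test. The p-value is built from the product $\prod_b(1+\lambda x_b)$. This is the dual form of empirical likelihood [12, 14] and the wealth in betting and universal portfolio methods [13, 18]. Betting methods calibrate the product through Markov's or Ville's inequality and do not recover the normal quantile. Austern and Mackey [1] recover it for bounded i.i.d. data by explicit Gaussian approximation.

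The closest earlier proposal is that of Gaffke [8], who defined a different p-value using Dirichlet weights and conjectured its validity for independent nonnegative observations. We understand that Vlassis and Thomas [17] have recently announced a proof. We do not use that result, and we do not claim the first exact and efficient test for independent observations. To our knowledge the statistic in Theorem 1 and its proof are new, and the theorem does not require independence.

Section 2 gives the models and the tests. Section 3 treats a known baseline, and Section 4 treats the full procedure. Section 5 discusses limitations. The remaining proofs are in the Supplementary Material.

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual vector norms, and $x^+$, $x^-$ for positive and negative parts. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. For a vector $x$ we set
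$$\|x\|_*=\|x\|+\Big|\sum_bx_b\Big|.$$
The constant $C_0\ge2$ is fixed, and $c,C$ are positive constants that do not depend on $p$. Limits are taken as $p\to\infty$.

## 2. LDSC-based tests

### 2.1. Datasets and models

We consider two datasets on the same $p$ variants:

- GWAS: $(X,y)$, with $X\in\mathbb R^{n\times p}$ and $y=X\alpha+\epsilon$;
- Reference panel: $Z\in\mathbb R^{n_r\times p}$.

From the GWAS we observe only the squared summary statistics
$$w_j=z_j^2,\qquad z=X^Ty/\|y\|.$$
We write $\rho=n/p$.

**Condition 1.**

(a) The rows of $X$ and $Z$ are i.i.d. $N(0,\Sigma)$, and $\epsilon\sim N(0,\sigma^2I)$. The variables $X,Z,\epsilon,\alpha$ are independent.

(b) The matrix $\Sigma$ has unit diagonal and $\lambda_{\min}(\Sigma)\ge1/C_0$. It is block diagonal, with known blocks $\mathcal N(1),\dots,\mathcal N(B)$ of size at most $C_0$.

(c) We have $n\to\infty$, $\rho\le C_0$ and $n_r/\sqrt p\to\infty$.

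The genotype model and the requirement $n_r\gg\sqrt p$ follow [19]. Although the genotype blocks are independent, the blocks of $z$ are not.

### 2.2. Definitions of genetic terms

Let $R$ be the matrix with entries $R_{jl}=\Sigma_{jl}^2$. Let $A\in\mathbb R^{p\times K}$ hold the baseline annotations. The annotation to be tested is a nonempty set $\mathcal S$ of $k$ variants. The baseline design and the LD scores of $\mathcal S$ are
$$L=(\mathbf 1,\;RA),\qquad \ell=R\,\mathbf 1_{\mathcal S}.$$

**Condition 2.**

(a) The subvectors $\alpha_{\mathcal N(b)}$ are independent, and $E\alpha_j\alpha_l=0$ for distinct $j,l$ in the same block.

(b) We have $E\alpha_j^2=v_j/p$, where $v=A\tau+\eta\mathbf 1_{\mathcal S}$ and $\|\tau\|\le C_0$. Also $\sigma^2=1-\sum_jv_j/p\ge1/C_0$.

(c) The number $K$ and the absolute entries of $A$ are at most $C_0$, and $\lambda_{\min}(L^TL/p)\ge1/C_0$.

This is the second-moment model of stratified LDSC [6]. The null hypothesis is $\eta=0$. Enrichment means $\eta>0$ and depletion means $\eta<0$. Normalizing the phenotypic variance to one loses nothing, since $z$ is unchanged when $y$ is rescaled.

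Let $P$ be the projection onto the columns of $L$. We consider the class of annotations
$$\mathcal A=\{\mathcal S\neq\emptyset:\ \|(I-P)\ell\|^2\ge k/C_0\}.$$
This excludes only annotations that are nearly collinear with the baseline. Since $\|\ell\|^2\ge k$ and $\|P\ell\|^2\le Ck^2/p$, the class contains *every* annotation with $1\le k\le cp$.

### 2.3. Test statistics

Let $\widehat R$ hold the squared entries of $Z^TZ/n_r$ inside the blocks and zeros elsewhere. Define $\widehat L$, $\widehat\ell$ and $\widehat P$ by using $\widehat R$ in place of $R$.

Let $\widehat\beta$ be the coefficient of $\widehat\ell$ in the least squares regression of $w$ on $(\widehat L,\widehat\ell)$. Let $\widehat\beta_{(b)}$ be the same coefficient with block $b$ deleted, and let $\bar\beta$ be the average of these. The jackknife test uses the p-value $\bar\Phi(Z_J)$, where
$$Z_J=\widehat\beta\Big/\Big\{\frac{B-1}{B}\sum_b(\widehat\beta_{(b)}-\bar\beta)^2\Big\}^{1/2}.$$

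Our test uses the following function. For $m>0$ and $x\in[-m,\infty)^B$, put
$$M=\max(0,x_1,\dots,x_B),\qquad \Pi(\lambda)=\prod_{b=1}^B(1+\lambda x_b),$$
and define
$$J^-=\int_{-1/M}^0\frac{\Pi(\lambda)}{1+\lambda M}\,d\lambda,\qquad J^+=\int_0^{1/m}\frac{\Pi(\lambda)}{1+\lambda M}\,d\lambda,\qquad \mathfrak p(x,m)=\frac{J^-}{J^-+J^+}.\tag{1}$$
If $M=0$, then $J^-=\infty$ and we set $\mathfrak p=1$. If $M>0$, the division deletes the factor of the largest score. The integrand is a log-concave polynomial on the range of integration. The value of $\mathfrak p$ is unchanged when $x$ and $m$ are multiplied by the same positive number.

Let $\widehat\mu=\widehat Pw$ be the fitted baseline and $d=(I-\widehat P)\widehat\ell$ the residual LD scores. The block scores and their lower bound are
$$\widehat\xi_b=\sum_{j\in\mathcal N(b)}d_j(w_j-\widehat\mu_j),\qquad \widehat m=\max_b\,\max\Big\{\sum_{j\in\mathcal N(b)}d_j^+|\widehat\mu_j|,\ -\widehat\xi_b\Big\}.$$
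The proposed p-value is
$$\widehat{\mathfrak p}_{\mathcal S}=\mathfrak p(\widehat\xi,\widehat m),\tag{2}$$
with value one if $\widehat m=0$. It has no tuning parameter.

## 3. Testing with a known baseline

We first study (1) for general scores.

**Theorem 1.** *Let $m>0$ be a constant. Let $\xi_1,\dots,\xi_B\ge-m$ be random variables with $E(\xi_b\mid\xi_{b'},\,b'\ne b)\le0$ for every $b$. Then*
$$P\{\mathfrak p(\xi,m)\le t\}\le t\qquad\text{for all }t\in(0,1).$$
*In particular, this holds for independent variables that are at least $-m$ and have nonpositive means.*

**Remark 1.** For $B=1$ and $x_1>0$ we have $\mathfrak p=m/(m+x_1)$, which is Markov's bound. Now suppose that $j\ge1$ scores equal $M$ and the others equal $-m$. The substitution $u=m(1+\lambda M)/(m+M)$ turns (1) into an incomplete beta function, and
$$\mathfrak p=P\big\{\mathrm{Bin}\big(B,\tfrac{m}{m+M}\big)\ge j\big\}.$$
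Thus equality is attained in Theorem 1 for every $B$.

**Remark 2.** Suppose that the blocks of $w$ are independent and that upper bounds $\mu_j\ge Ew_j$ are known. Theorem 1 applies to $\xi_b=\sum_{j\in\mathcal N(b)}\ell_j(w_j-\mu_j)$ with $m=\max_b\sum_{j\in\mathcal N(b)}\ell_j\mu_j$. This oracle test is valid in finite samples for every annotation, every pattern of LD within blocks and every distribution of effects.

The proof pairs each score with a multiplier $H_b$. These multipliers are a finite-sample analogue of the solution of Stein's equation for a half-line [15].

*Proof of Theorem 1.* Fix $t$. For $x\in[-m,\infty)^B$, let $\Pi_b(\lambda)=\prod_{b'\ne b}(1+\lambda x_{b'})$ and
$$J_b^-=\int_{-1/M}^0\Pi_b\,d\lambda,\qquad J_b^+=\int_0^{1/m}\Pi_b\,d\lambda,\qquad H_b=\min\{tJ_b^+,\,(1-t)J_b^-\}.$$
Put $\Xi(x)=\sum_bx_bH_b$. It suffices to prove that
$$E\,\Xi(\xi)\le0\qquad\text{and}\qquad \Xi(x)\ge\mathbf 1\{\mathfrak p(x,m)\le t\}-t\quad\text{for all }x.\tag{3}$$

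*The expectation.* The quantity $J_b^+$ does not involve $x_b$. The quantity $J_b^-$ involves $x_b$ only through the range of integration. This range shrinks as $x_b$ increases, and the integrand is nonnegative on it. Hence $H_b$ is nonnegative and nonincreasing in $x_b$. It follows that $x_bH_b\le x_bH_b^0$, where $H_b^0\ge0$ is the value of $H_b$ at $x_b=0$ and depends only on the other coordinates.

Both $|x_bH_b|$ and $|x_bH_b^0|$ are at most $\prod_{b'}(2+x_{b'}/m)$. At $x=\xi$ this product has expectation at most $2^B$, by conditioning on one factor at a time. Therefore $E(\xi_bH_b)\le E(\xi_bH_b^0)\le0$.

*The pointwise bound.* Since $\Pi'=\sum_bx_b\Pi_b$,
$$\sum_bx_bJ_b^+=\Pi(1/m)-1\ge-1,\qquad\text{and}\qquad \sum_bx_bJ_b^-=1\ \text{ if }M>0.\tag{4}$$
If $M=0$, then $\mathfrak p=1$ and $H_b=tJ_b^+$, so $\Xi\ge-t$.

Suppose that $M>0$. For $a\in\{0,x_1,\dots,x_B\}$ define
$$G^-(a)=\int_{-1/M}^0\frac{\Pi(\lambda)}{1+\lambda a}\,d\lambda,\qquad G^+(a)=\int_0^{1/m}\frac{\Pi(\lambda)}{1+\lambda a}\,d\lambda,$$
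and $D=tG^+-(1-t)G^-$. Then $J_b^\pm=G^\pm(x_b)$. The function $G^-$ is nondecreasing and $G^+$ is nonincreasing, so $D$ is nonincreasing. Moreover, $\mathfrak p\le t$ if and only if $D(M)\ge0$.

If $\mathfrak p\le t$, then every $D(x_b)$ is nonnegative. So $H_b=(1-t)J_b^-$ for all $b$, and (4) gives $\Xi=1-t$.

It remains to show that $\Xi\ge-t$ in all cases. Let $I=\{b:D(x_b)>0\}$ and $s_I=\sum_{b\in I}x_b$. By (4),
$$\Xi=t\sum_bx_bJ_b^+-\sum_{b\in I}x_bD(x_b)\ \ge\ -t-\sum_{b\in I}x_bD(x_b).\tag{5}$$
There are three cases.

1. If $D(0)\le0$, then $x_b<0$ for all $b\in I$. The last sum in (5) is then nonpositive.
2. If $D(0)>0$ and $s_I\le0$, monotonicity gives $x_bD(x_b)\le x_bD(0)$. The last sum in (5) is then at most $s_ID(0)\le0$.
3. If $D(0)>0$ and $s_I>0$, then $x_b>0$ for all $b\notin I$. Dropping these terms and using $x_bG^-(x_b)\ge x_bG^-(0)$ gives
$$\Xi\ge(1-t)\sum_{b\in I}x_bG^-(x_b)\ge(1-t)\,s_I\,G^-(0)\ge0.$$

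This proves (3). ∎

To use estimated scores, we need continuity of $\mathfrak p$ that is uniform in the number of blocks. The next lemma gives this and also relates $\mathfrak p$ to the z-test.

**Lemma 1.** *Consider sequences of pairs $(x,m)$ and $(x',m')$ as in (1), of a common dimension that may vary along the sequence. Put $s=\sum_bx_b$ and $N=\|x\|+m$.*

*(a) If $\|x-x'\|_*+|m-m'|=o(N)$, then $\mathfrak p(x,m)-\mathfrak p(x',m')\to0$.*

*(b) If $M+m=o(\|x\|)$, then $\mathfrak p(x,m)-\bar\Phi(s/\|x\|)\to0$.*

*(c) If $s/N\to\infty$, then $\mathfrak p(x,m)\to0$.*

Since the lemma holds for all deterministic sequences, it also holds with convergence in probability in both the hypotheses and the conclusions.

## 4. Stratified LDSC

We now study (2). The baseline must be estimable from the genome as a whole, which requires a condition on the genetic architecture.

**Condition 3.** One of the following holds.

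(a) For every $\varepsilon>0$,
$$\sum_{j=1}^pE\big[\alpha_j^2\,\mathbf 1\{\alpha_j^2>\varepsilon p^{-1/2}\}\big]=o(p^{-1/2}).$$

(b) We have $\alpha_j=\{v_j/(p\pi)\}^{1/2}I_j\zeta_j$, where all $I_j\sim\mathrm{Bernoulli}(\pi)$ and $\zeta_j\sim N(0,1)$ are independent, $1/C_0\le v_j\le C_0$, and $p\pi\to\infty$.

Part (a) allows the effect distributions to differ among variants. It holds if the variables $p^2\alpha_j^4$ are uniformly integrable, and it also allows diverging kurtosis. Under the null hypothesis it does not restrict the tails of any given $o(\sqrt p)$ effects. Part (b) covers point-normal effects at every sparsity for which the expected number of causal variants in the genome diverges. Neither part requires the annotation to contain any causal variant.

**Theorem 2.** *Under Conditions 1–3 with $\eta=0$,*
$$\limsup_{p\to\infty}\ \sup_{\mathcal S\in\mathcal A}\ \sup_{0<t<1}\ \big\{P(\widehat{\mathfrak p}_{\mathcal S}\le t)-t\big\}\le0.$$

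*Proof sketch of Theorem 2.* The genome-wide dependence of $z$ can be represented exactly as one random rescaling of all effects. Under the null hypothesis, a rescaling moves the mean of $w$ within the baseline model, and $d$ removes that movement.

Estimating the baseline gives some variants negative weights, so the scores are no longer bounded below. These weights are only of order $k/p$, and Condition 3 lets us truncate their contribution. The truncated scores satisfy the hypotheses of Theorem 1 exactly. An anticoncentration bound shows that all the changes are negligible in the sense of Lemma 1(a). The full proof is in Section S3. ∎

**Remark 3.** Suppose that $v=\mathrm{diag}\{\mathbf 1+(f-1)\mathbf 1_{\mathcal S}\}A\tau$, so that $f$ is a fold enrichment. Each value of $f$ defines a baseline model to which (2) can be applied. If the assumptions of Theorem 2 hold for the baseline given by the true $f$, the infimum of the values not rejected at level $t$ is an asymptotic $1-t$ lower confidence bound for $f$.

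We next describe the power of the test.

**Theorem 3.** *Assume Conditions 1 and 2, and let $\mathcal S\in\mathcal A$.*

*(a) Suppose that $k\to\infty$, $\max_jE(p\alpha_j^2)^3=O(1)$ and $\rho|\eta|\sqrt k=O(1)$. Then $\widehat{\mathfrak p}_{\mathcal S}-\bar\Phi(Z_J)\to0$ in probability. If $\eta=0$, both p-values are asymptotically uniform.*

*(b) Suppose that the effects are independent centered Gaussian variables and that $\rho\eta\sqrt k\to\infty$. Then $\widehat{\mathfrak p}_{\mathcal S}\to0$ in probability, whether or not $k$ diverges.*

*(c) For such effects, suppose instead that $A\tau\ge0$, $\eta\ge0$ and $\rho\eta\sqrt k\to0$. Then the total variation distance between the laws of $(X,y,Z)$ under $(\tau,\eta)$ and under $(\tau,0)$ tends to zero.*

Part (a) also justifies the jackknife test for large annotations despite the genome-wide dependence. Parts (b) and (c) identify the detection boundary for Gaussian effects as
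$$\eta\asymp\frac{p}{n\sqrt k}.$$

For small annotations the jackknife fails in both directions.

**Proposition 1.** *There are null models satisfying Conditions 1–3 for some $C_0$, with i.i.d. effects and an annotation of two variants, that have the following properties.*

*(a) In one such model the effects are Gaussian, and $\liminf P(Z_J>x)\ge c/x$ for all $x\ge1$.*

*(b) Given any $x>0$ and $\delta>0$, there is one such model with $\liminf P(Z_J>x)\ge1-\delta$ and another with $\liminf P(Z_J<-x)\ge1-\delta$.*

The Cauchy-type tail in (a) is familiar from inference with few clusters [9, 10]. The failure for depletion cannot be repaired by any method, as an argument of Bahadur and Savage [3] shows.

**Proposition 2.** *Assume Conditions 1, 2 and 3(a), with $\eta<0$ and $k=o(\sqrt p)$. There is a null model satisfying the same conditions, with $2C_0$ in place of $C_0$, whose law of $(z,Z)$ is within $1/p$ of the given one in total variation.*

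Thus a test that holds its level on the class of null models in Theorem 2 has asymptotic power at most that level against such depletion.

## 5. Discussion

Small annotations obstruct the normal approximation, but in the models studied here they do not obstruct valid testing of enrichment. Squared summary statistics cannot be negative. Unseen large effects inside an annotation can therefore make it look depleted, but they cannot make it look enriched. Theorem 1 turns this asymmetry into an exact calibration, and Lemma 1 shows that the calibration has no asymptotic cost when many blocks contribute.

Several limitations remain.

- Theorem 2 uses Gaussian genotypes and bounded blocks, although Theorem 1 needs neither.
- Its error term is additive, so it does not cover significance levels that shrink with $p$.
- The null hypothesis concerns the second moments of random effects and requires a correct baseline. We do not treat the realized enrichment of a fixed effect vector, which is the natural target in the framework of [19].
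- We analyze unweighted regression and a jackknife over LD blocks. The LDSC software uses weights and coarser groups.
- We report no numerical experiments.

A useful next step would be a version of Theorem 1 in which only the sum of the means is nonpositive. This would be a route to misspecified baselines and to fixed effects.

## Supplementary Material

### S1. Proof of Lemma 1

Rescale so that $N=1$. It suffices to prove each claim along a further subsequence of an arbitrary subsequence. We may therefore assume that $M\to M_\infty$, $m\to m_\infty$ and $s\to s_\infty\in[-\infty,\infty]$.

The interval $(-1/M,1/m)$ contains $(-1,1)$. On it, the logarithm of the integrand in (1) is
$$F(\lambda)=\lambda s-\log(1+\lambda M)-\sum_bg(\lambda x_b),\qquad g(a)=a-\log(1+a).$$
The function $F$ is concave with $F(0)=0$, and hence $F(\lambda)\le\lambda(s-M)$. For $a,a'\ge-1+\delta$,
$$|g(a)-g(a')|\le\delta^{-1}(|a|+|a'|)\,|a-a'|.\tag{S1}$$
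In particular, $F(\lambda)=\lambda s+O(1)$ on $[-1/2,1/2]$.

If $s_\infty=\infty$, these bounds give $J^-\to0$ and $J^+\to\infty$, so $\mathfrak p\to0$. This proves (c). If $s_\infty=-\infty$, they give $\mathfrak p\to1$. Under the hypothesis of (a), the same limits hold for the primed sequence. So (a) and (b) hold in these two cases.

Now let $s_\infty$ be finite. By (S1), $F$ is uniformly bounded on compact subsets of $(-1/M_\infty,1/m_\infty)$. Along a subsequence it converges there to a concave function $F_\infty$. Under the hypothesis of (a), we have $M'-M\to0$, and (S1) with the Cauchy–Schwarz inequality shows that the primed sequence has the same limit.

Each of $J^-$ and $J^+$ converges to the corresponding integral of $e^{F_\infty}$. On a bounded side, this follows by dominated convergence from $F\le\lambda(s-M)$. On an unbounded side with infinite limiting integral, it follows from Fatou's lemma. On an unbounded side with finite limiting integral, choose $\lambda_0$ on that side with $F_\infty(\lambda_0)<-1$. Concavity eventually gives $F(\lambda)\le-\lambda/\lambda_0$ beyond $\lambda_0$, and dominated convergence applies again.

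Both limiting integrals are positive. They can both be infinite only if $M_\infty=m_\infty=0$. But in that case $\|x\|\to1$ and $\|x\|_\infty\to0$, so $F_\infty(\lambda)=\lambda s_\infty-\lambda^2/2$. Both integrals are then finite, and $\mathfrak p\to\bar\Phi(s_\infty)$. This proves (b). In every case the limit of $\mathfrak p$ is determined by $F_\infty$ and its interval, which proves (a). ∎

### S2. The reference panel and the genome-wide dependence

In this section we assume Conditions 1 and 2 and fix a sequence $\mathcal S\in\mathcal A$.

**Lemma S1.** *With probability tending to one,*
$$ck\le\|d\|^2\le Ck,\quad \|d\|_\infty\le C,\quad \|d\|_1\le Ck,\quad \max_jd_j^-\le\|d-\widehat\ell\|_\infty\le Ck/p.\tag{S2}$$
*The entries of $\widehat L-L$ and $\widehat\ell-\ell$ are uniformly $o_P(1)$. Moreover,*
$$d^T\ell=\|d\|^2+o_P(k),\qquad \|L^Td\|=o_P(\sqrt k).$$

*Proof.* Bernstein's inequality and a union bound give $\max_{j,l}|\widehat R_{jl}-R_{jl}|=o_P(1)$. This gives the entrywise statements, and it shows that $\widehat P-P\to0$ in operator norm, in probability.

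The vector $\widehat\ell$ is nonnegative and is supported on the at most $k$ blocks that meet $\mathcal S$. With probability tending to one its entries are bounded, and then $d=\widehat\ell-\widehat L\gamma$ with $\|\gamma\|\le Ck/p$. Also $\|\widehat\ell-\ell\|$ and $\|d-(I-P)\ell\|$ are $o_P(\sqrt k)$. These facts give (S2). With $d^T\widehat\ell=\|d\|^2$, they also give the formula for $d^T\ell$.

Put $\Gamma=\widehat L-L$. Since $\widehat L^Td=0$,
$$L^Td=-\Gamma^T\widehat\ell+\Gamma^T\widehat L\gamma.$$
Each $\widehat R_{jl}-R_{jl}$ has mean $O(1/n_r)$ and fourth moment $O(1/n_r^2)$. Therefore the contributions of the blocks to $\Gamma^T\widehat\ell$ and to $\Gamma^T\widehat L$ are independent, with means and variances $O(1/n_r)$. As $n_r\gg\sqrt p\ge\sqrt k$,
$$\Gamma^T\widehat\ell=O_P\big(k/n_r+\sqrt{k/n_r}\big)=o_P(\sqrt k),\qquad \Gamma^T\widehat L=o_P(\sqrt p).$$
The last claim follows because $(k/p)\sqrt p\le\sqrt k$. ∎

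Whenever we condition on $Z$ below, we work on the event (S2). For $f\in\mathbb R^p$, write $[f]\in\mathbb R^B$ for the vector with entries $\sum_{j\in\mathcal N(b)}d_jf_j$.

Let $e\sim N(0,\Sigma)$ be independent of $(\alpha,Z)$, and define
$$u=\sqrt n\,\Sigma\alpha,\qquad w_j^0=(u_j+e_j)^2,\qquad \mu=Ew^0=\mathbf 1+\rho Rv,\qquad \xi^0=[w^0-\mu].$$
Given $Z$, the entries of $\xi^0$ are independent and centered. We will use the bounds
$$w_j^0\le C\Big(n\sum_{l\in\mathcal N(b)}\alpha_l^2+e_j^2\Big)\ \ \text{for }j\in\mathcal N(b),\qquad \Big(\sum_{i=1}^qa_i-T\Big)^+\le\sum_{i=1}^q(a_i-T/q)^+.\tag{S3}$$

**Lemma S2.** *The summary statistics can be realized as $z=ru+e$, where $r$ is a random scalar and both $r$ and $1/r$ are $O_P(1)$. We have $\|w\|_1=O_P(p)$, $\|\widehat\mu\|_\infty=O_P(1)$ and*
$$\widehat\xi=r^2\xi^0+r^2\rho\eta[\ell]+\Delta,\qquad \|\Delta\|_*=O_P\big(\sqrt{(1+\rho|\eta|)k}\big).\tag{S4}$$
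*If in addition Condition 3 holds and $\rho|\eta|\sqrt k=O(1)$, then*
$$r=1+o_P(1),\qquad \|\widehat\mu-\mathbf 1-\rho RA\tau\|_\infty=o_P(1),\qquad \|\Delta\|_*=o_P(\sqrt k).$$

*Proof.* Let $s_y^2=\alpha^T\Sigma\alpha+\sigma^2$. Given $(\alpha,y)$, the vector $z$ is Gaussian with mean $\|y\|\Sigma\alpha/s_y^2$ and covariance $\Sigma-\Sigma\alpha\alpha^T\Sigma/s_y^2$. Take $e$ and $e_0\sim N(0,\sigma^2)$ independent of each other and of $(\alpha,y,Z)$. Then $ru+e$ has this conditional law when
$$r=\frac{\|y\|-\alpha^Te-e_0}{\sqrt n\,s_y^2}.$$
Here $\|y\|^2/s_y^2\sim\chi^2_n$ and $(\alpha^Te+e_0)/s_y\sim N(0,1)$, so $rs_y=1+o_P(1)$. Since $s_y^2\ge1/C_0$ and $Es_y^2=1$, both $r$ and $1/r$ are $O_P(1)$. Next, $E\|u\|^2+E\|e\|^2\le Cp$. This gives the bound on $\|w\|_1$, and hence the bound on $\widehat\mu=\widehat L(\widehat L^T\widehat L)^{-1}\widehat L^Tw$.

Put $\theta_r=(1,r^2\rho\tau^T)^T$ and $\nu_j=(1-r^2)(e_j^2-1)+2r(1-r)u_je_j$. Expanding the square gives
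$$w-\widehat\mu=r^2(w^0-\mu)+r^2\rho\eta\,\ell+\nu+(L\theta_r-\widehat\mu).$$
Thus $\Delta=[\nu]+[L\theta_r-\widehat\mu]$. Given $Z$, each of $[(e_j^2-1)_j]$ and $[(u_je_j)_j]$ has independent centered entries with total variance at most $C(1+\rho|\eta|)k$. Hence
$$\|[\nu]\|_*=|1-r|\,O_P\big(\sqrt{(1+\rho|\eta|)k}\big).$$
Since $d^T\widehat\mu=0$, Lemma S1 gives
$$\|[L\theta_r-\widehat\mu]\|_*\le C\sqrt k\,\|L\theta_r-\widehat\mu\|_\infty+o_P(\sqrt k).$$
This proves (S4).

For the second part, Condition 3 implies that $\sum_jE(\alpha_j^2-\varepsilon)^+\to0$ for each $\varepsilon>0$. Let $Y_b$ be any function of $(\alpha_{\mathcal N(b)},e_{\mathcal N(b)})$ with
$$|Y_b|\le C\sum_{j\in\mathcal N(b)}(\alpha_j^2+e_j^2/p).$$
Clip each $Y_b$ at $\pm\varepsilon$. The clipped sum has variance at most $C\varepsilon$, and by (S3) the total excess tends to zero in mean. Therefore $\sum_b(Y_b-EY_b)=o_P(1)$.

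Applied to $\alpha^T\Sigma\alpha$, this gives $s_y=1+o_P(1)$. So $r=1+o_P(1)$ and $\|w-w^0\|_1=o_P(p)$. Applied to the entries of $L^Tw^0/p$, it gives
$$\widehat L^Tw/p=L^T\mu/p+o_P(1)=L^TL\theta_1/p+o_P(1),$$
because $\rho|\eta|k/p\to0$. Hence $\|\widehat\mu-L\theta_1\|_\infty=o_P(1)$. The two bounds on the parts of $\Delta$ now give $\|\Delta\|_*=o_P(\sqrt k)$. ∎

### S3. Proof of Theorem 2

It suffices to treat an arbitrary sequence $\mathcal S\in\mathcal A$. Passing to subsequences, we may assume that $k$ is bounded or that $k\to\infty$. Define
$$\kappa=\sqrt k\ \ \text{under Condition 3(a)},\qquad \kappa=\sqrt k+\frac{\rho k}{\sqrt{p\pi}}\ \ \text{under Condition 3(b)}.$$
Let $m_0=\max_b\sum_{j\in\mathcal N(b)}d_j^+\mu_j$. Under the null hypothesis, $1\le\mu_j\le C$ and $m_0\le C$.

*Step 1: truncation.* For $\varepsilon>0$, let $T=\varepsilon\kappa p/k$, so that $T\ge\varepsilon\sqrt p$. We claim that
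$$\frac kp\sum_jE(w_j^0-T)^+=o(\kappa).\tag{S5}$$
By (S3) and the Gaussian tail of $e_j$, the sum is at most $C\sum_jE(n\alpha_j^2-cT)^++o(1)$.

Under Condition 3(a), this is $o(\sqrt p)$ because $n\le C_0p$. Then (S5) follows from $k/\sqrt p\le\sqrt k$.

Under Condition 3(b), we have $T\ge\varepsilon\rho\sqrt{p/\pi}$, so
$$\sum_jE(n\alpha_j^2-cT)^+\le\frac{C}{T^2}\sum_jE(n\alpha_j^2)^3\le\frac{C\rho}{\varepsilon^2\pi}.$$
After multiplication by $k/p$, this is at most $C\kappa/(\varepsilon^2\sqrt{p\pi})=o(\kappa)$.

Thus (S5) holds for each fixed $\varepsilon$, and hence also for some sequence $\varepsilon\to0$. Fix such a sequence.

Let $w_j'=w_j^0$ if $d_j\ge0$, and $w_j'=\min(w_j^0,T)$ otherwise. Put $\xi'=[w'-E(w'\mid Z)]$. Given $Z$, its entries are independent and centered. By (S2),
$$\xi_b'\ge-m_0-\sum_{j\in\mathcal N(b)}d_j^-T\ge-m',\qquad m'=m_0+C\varepsilon\kappa.$$
Theorem 1 therefore gives
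$$P\{\mathfrak p(\xi',m')\le t\mid Z\}\le t\qquad\text{for all }t\in(0,1).\tag{S6}$$
By (S2) and (S5), $\|\xi'-\xi^0\|_*\le2\|\xi'-\xi^0\|_1=o_P(\kappa)$.

*Step 2: comparison with the observed scores.* Lemma S2 and Step 1 give
$$\|\widehat\xi/r^2-\xi'\|_*=o_P(\kappa).\tag{S7}$$
Lemma S2 also gives $\max_b\sum_{j\in\mathcal N(b)}d_j^+|\widehat\mu_j|=m_0+o_P(1)$. By (S7), $\max_b(-\widehat\xi_b/r^2)\le m'+o_P(\kappa)$. Since $m'-m_0=o(\kappa)$, we obtain
$$|\widehat m/r^2-m'|=o_P(\kappa).\tag{S8}$$

*Step 3: a lower bound on the scale.* We show that, with probability tending to one,
$$\|\xi^0\|+m_0\ge c\kappa.\tag{S9}$$
If $Q$ is a monic real quadratic, the set $\{|Q|\le1/8\}$ has length at most one. Hence
$$P\{|Q(\zeta)|>1/8\}\ge1/2\qquad\text{for }\zeta\sim N(0,1).\tag{S10}$$

If $k$ is bounded, Lemma S1 gives $d_j\ge1/2$ for $j\in\mathcal S$ with probability tending to one. Then $m_0\ge c\sqrt k$.

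Let $k\to\infty$. In block $b$, choose $j$ to maximize $|d_j|$. Condition on $Z$, on $\alpha$ and on all coordinates of $e$ other than $e_j$. The conditional variance of $e_j$ is at least $1/C_0$. So $\xi_b^0$ is a quadratic in a standard normal variable, with leading coefficient at least $|d_j|/C_0$ in absolute value. By (S10), the events
$$E_b=\{|\xi_b^0|\ge c\|d_{\mathcal N(b)}\|\}$$
have probability at least $1/2$ given $Z$, and they are independent given $Z$. By (S2), $\sum_b\|d_{\mathcal N(b)}\|^2\mathbf 1_{E_b}$ has mean at least $ck$ and variance at most $Ck$. Hence $\|\xi^0\|\ge c\sqrt k$ with probability tending to one. This proves (S9) under Condition 3(a).

Under Condition 3(b) we must also account for the second term of $\kappa$. The design contains an intercept, so $\sum_jd_j=0$ and
$$\sum_jd_j^-=\frac{\|d\|_1}2\ge\frac{\|d\|^2}{2\|d\|_\infty}\ge ck.$$
Each $d_j^-$ is at most $Ck/p$. Therefore at least $cp$ blocks satisfy $\|d_{\mathcal N(b)}\|\ge ck/p$. The Schur product theorem gives $\lambda_{\min}(R)\ge1/C_0$, so each of these blocks contains an index $j$ with $|(Rd)_j|\ge ck/p$.

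On $\{I_j=1\}$, the score $\xi_b^0$ is a quadratic in $\zeta_j$ with leading coefficient $\rho v_j(Rd)_j/\pi$. By (S10), each of these blocks independently satisfies $|\xi_b^0|\ge c\rho k/(p\pi)$ with probability at least $\pi/2$. Since $p\pi\to\infty$, at least $cp\pi$ of them do so with probability tending to one. Thus $\|\xi^0\|\ge c\rho k/\sqrt{p\pi}$, which completes the proof of (S9).

*Step 4: conclusion.* By Step 1 and (S9), $\kappa=O_P(\|\xi'\|+m')$. Scale invariance, (S7), (S8) and Lemma 1(a) give
$$\widehat{\mathfrak p}_{\mathcal S}=\mathfrak p(\widehat\xi/r^2,\widehat m/r^2)=\mathfrak p(\xi',m')+o_P(1).$$
With (S6), this yields $P(\widehat{\mathfrak p}_{\mathcal S}\le t)\le t+\delta+o(1)$ for every $\delta>0$, uniformly in $t$. ∎

### S4. Proof of Theorem 3

Write $\widehat s=\sum_b\widehat\xi_b=d^Tw$.

*Part (a).* The moment bound implies Condition 3(a), so all of Lemma S2 applies. Let $\omega^2=\sum_b\mathrm{Var}(\xi_b^0\mid Z)$. The moment bound gives $\omega^2\le Ck$ and $\sum_bE(|\xi_b^0|^3\mid Z)\le Ck$. The events $E_b$ of Section S3 give $\omega^2\ge ck$. Lyapunov's condition therefore holds, and
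$$\omega^{-1}\sum_b\xi_b^0\overset{d}{\to}N(0,1),\qquad \|\xi^0\|/\omega=1+o_P(1),\qquad \|\xi^0\|_\infty=o_P(\sqrt k).$$

The vector $\rho\eta[\ell]$ has Euclidean norm $O_P(1)$, and its entries sum to $O_P(\sqrt k)$. By (S4), $\|\widehat\xi\|/\omega=1+o_P(1)$ and $\widehat s=O_P(\sqrt k)$. Also $\|\widehat\xi\|_\infty+\widehat m=o_P(\sqrt k)$. Lemma 1(b) gives
$$\widehat{\mathfrak p}_{\mathcal S}=\bar\Phi(\widehat s/\|\widehat\xi\|)+o_P(1).$$
If $\eta=0$, the argument of $\bar\Phi$ is asymptotically standard normal.

It remains to compare this argument with $Z_J$. The value of $Z_J$ is unchanged if we replace the design by $U=(U_0,d/\|d\|)$, where $U_0$ is an orthonormal basis for the columns of $\widehat L$. With this design, $\widehat\beta=\widehat s/\|d\|$, and the residual vector is $f=w-\widehat\mu-d\,\widehat s/\|d\|^2$. Let $U_b$ and $f_b$ denote the rows in block $b$. The deletion formula for least squares is
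$$\widehat\beta-\widehat\beta_{(b)}=\text{last entry of }(I-U_b^TU_b)^{-1}U_b^Tf_b.\tag{S11}$$

In Frobenius norm, $\max_b\|U_b\|_F^2=O_P(1/k)$ and $\sum_b\|U_b\|_F^2=K+2$. Also $|f_j|\le O_P(1)(1+u_j^2+e_j^2)$ uniformly in $j$. Hence $\sum_b\|U_b^Tf_b\|^2=O_P(1)$. Dropping the inverse in (S11) therefore changes the vector $(\widehat\beta-\widehat\beta_{(b)})_b$ by $o_P(1)$ in Euclidean norm.

The last entry of $U_b^Tf_b$ is
$$\frac{\widehat\xi_b}{\|d\|}-\frac{\|d_{\mathcal N(b)}\|^2\,\widehat s}{\|d\|^3}.$$
These entries sum to zero, and the second terms form a vector of norm $O_P(k^{-1/2})$. So the jackknife standard error is $\|\widehat\xi\|/\|d\|+o_P(1)$, and $Z_J=\widehat s/\|\widehat\xi\|+o_P(1)$.

*Part (b).* We may again assume that $k\to\infty$ or that $k$ is bounded.

Let $k\to\infty$. For Gaussian effects, $\mathrm{Var}(w_j^0)=2\mu_j^2\le C(1+\rho\eta)^2$. Lemma S1 and (S4) give
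$$\widehat s=r^2\rho\eta\|d\|^2\{1+o_P(1)\}+O_P\{(1+\rho\eta)\sqrt k\},\qquad \|\widehat\xi\|+\widehat m=O_P\{(1+\rho\eta)\sqrt k\}.$$
Since $\rho\eta\sqrt k/(1+\rho\eta)\to\infty$, Lemma 1(c) applies.

Let $k$ be bounded, so that $\rho\eta\to\infty$. By (S2) and Lemma S2,
$$\sum_b\widehat\xi_b^{\,-}\le\|d\|_1\|\widehat\mu\|_\infty+C(k/p)\|w\|_1=O_P(1).$$
Hence $V=\widehat m+\sum_b\widehat\xi_b^{\,-}$ is $O_P(1)$. For $j\in\mathcal S$, the Gaussian variable $u_j$ has diverging variance. So $\widehat s\ge w_j/2-O_P(1)$ tends to infinity in probability.

Now consider (1) with $x=\widehat\xi$ and $\widehat s>0$. The integrand is at most $\exp\{\lambda(\widehat s-M)\}$, so $J^-\le3/\widehat s$. On $[0,1/V]$ the integrand is at least $1-\lambda V$, so $J^+\ge1/(2V)$. Thus $\widehat{\mathfrak p}_{\mathcal S}\le6V/\widehat s=o_P(1)$.

*Part (c).* The law of $(X,Z)$ is the same under both hypotheses. Given $X$, the phenotype is centered Gaussian with covariance $\Omega_1$ or $\Omega_0$. Both matrices have smallest eigenvalue at least $1/C_0$, and
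$$\Omega_1-\Omega_0=(\eta/p)(X_{\mathcal S}X_{\mathcal S}^T-kI).$$
The symmetrized Kullback–Leibler divergence is
$$\tfrac12E\,\mathrm{tr}\{\Omega_0^{-1}(\Omega_1-\Omega_0)\Omega_1^{-1}(\Omega_1-\Omega_0)\}\le C\frac{\eta^2}{p^2}\,n(n+1)\,\mathrm{tr}(\Sigma_{\mathcal S\mathcal S}^2)\le C\rho^2\eta^2k.$$
This tends to zero, and Pinsker's inequality completes the proof. ∎

### S5. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let half of the variants form singleton blocks, and let the rest form pairs with correlation $1/2$. Take $A=\mathbf 1$ and $\rho\to2a$ for some $a>0$. Let $\alpha_j=\zeta_j/\sqrt{2p}$, where the $\zeta_j$ are i.i.d. from a fixed symmetric law with unit variance and finite moments. Conditions 1–3 hold when $n_r\gg\sqrt p$. Let $\mathcal S=\{1,2\}$ consist of two singleton blocks.

By Lemmas S1 and S2, for $j=1,2$ we have $d_j=1+o_P(1)$ and
$$w_j-\widehat\mu_j=Y_j+o_P(1),\qquad Y_j=(\sqrt a\,\zeta_j+e_j)^2-1-a.$$
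All other $d_j$ are uniformly $O_P(1/p)$.

Use the design $U$ of Section S4. Since $\widehat s=\widehat\ell^T(w-\widehat\mu)$, we have $\widehat\beta=(Y_1+Y_2)/\sqrt2+o_P(1)$. By (S11), deleting either variant of $\mathcal S$ changes $\widehat\beta$ by $\pm(Y_1-Y_2)/\sqrt2+o_P(1)$. The squared changes from all other blocks sum to $O_P(\|f\|^2/p^2)=o_P(1)$. Therefore
$$Z_J\overset{d}{\to}\frac{Y_1+Y_2}{\sqrt2\,|Y_1-Y_2|}.\tag{S12}$$

For Gaussian $\zeta_j$, the variables $Y_j/(1+a)$ are independent centered $\chi^2_1$ variables. With probability at least $c/x$ they both lie in $[1,2]$ and differ by less than $1/x$. On that event the limit in (S12) exceeds $x$. This proves (a).

For (b), let $\zeta_j=\pm\pi_0^{-1/2}$ with probability $\pi_0/2$ each, and $\zeta_j=0$ otherwise, where $0<\pi_0<1$. As $a\to\infty$, the limit in (S12) tends to $+\infty$ when $\zeta_1$ and $\zeta_2$ are both nonzero. It tends to $-\infty$ when both are zero. Choose $\pi_0$ close to one or close to zero, and then choose $a$ large. ∎

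*Proof of Proposition 2.* Since $v\ge0$, we have $|\eta|\le C$. To each $\alpha_j$ with $j\in\mathcal S$, add an independent symmetric variable that has variance $|\eta|/p$ and is nonzero with probability $p^{-2}$. The new effects have second moments $A\tau/p$. They equal the old effects with probability at least $1-1/p$.

The variants in $\mathcal S$ contribute at most $Ck/p=o(p^{-1/2})$ to the sum in Condition 3(a), so that condition still holds. Finally, divide the phenotype by $(1+|\eta|k/p)^{1/2}$ to restore unit variance. This does not change $z$. ∎

## References

[1] Austern, M. and Mackey, L. (2022). Efficient concentration with Gaussian approximation. arXiv:2208.09922.

[2] Azriel, D., Davenport, S. and Schwartzman, A. (2025). Consistency of heritability estimation from summary statistics in high-dimensional linear models. arXiv:2502.11144.

[3] Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27** 1115–1122.

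[4] Bulik-Sullivan, B. K. et al. (2015). LD Score regression distinguishes confounding from polygenicity in genome-wide association studies. *Nat. Genet.* **47** 291–295.

[5] Clopper, C. J. and Pearson, E. S. (1934). The use of confidence or fiducial limits illustrated in the case of the binomial. *Biometrika* **26** 404–413.

[6] Finucane, H. K. et al. (2015). Partitioning heritability by functional annotation using genome-wide association summary statistics. *Nat. Genet.* **47** 1228–1235.

[7] Finucane, H. K. et al. (2018). Heritability enrichment of specifically expressed genes identifies disease-relevant tissues and cell types. *Nat. Genet.* **50** 621–629.

[8] Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Math. Methods Statist.* **14** 451–467.

[9] Hansen, B. E. (2022). Jackknife standard errors for clustered regression. Working paper, University of Wisconsin.

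[10] Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* **28** 453–468.

[11] Jiang, J., Jiang, W., Paul, D., Zhang, Y. and Zhao, H. (2023). High-dimensional asymptotic behavior of inference based on GWAS summary statistics. *Statist. Sinica* **33**.

[12] Mykland, P. A. (1995). Dual likelihood. *Ann. Statist.* **23** 396–421.

[13] Orabona, F. and Jun, K.-S. (2024). Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Trans. Inform. Theory* **70** 436–455.

[14] Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75** 237–249.

[15] Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **2** 583–602.

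[16] Tashman, K. C., Cui, R., O'Connor, L. J., Neale, B. M. and Finucane, H. K. (2021). Significance testing for small annotations in stratified LD-Score regression. Preprint.

[17] Vlassis, N. and Thomas, P. S. (2026). Preprint on Gaffke's test for means of nonnegative random variables. (Not consulted in preparing this paper.)

[18] Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *J. R. Stat. Soc. Ser. B* **86** 1–27.

[19] Xue, F. and Zhao, B. (2023). High-dimensional statistical inference for linkage disequilibrium score regression and its cross-ancestry extensions. arXiv:2306.15779.
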